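\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\Sph{\mathbb{S}}
\newcommand\norm[1]{\Vert#1\Vert}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Isolated calmness at isolated singularities of equality constraints
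and a Radon--Hurwitz threshold for critical multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benko and Mehlitz proved that isolated calmness of the multiplier-free perturbation mapping
of an optimization problem excludes critical multipliers, with no qualification condition
required. We ask how badly the qualification condition can fail when this property holds.
Consider an equality-constrained problem with $C^2$ data and a point which admits a multiplier
and is, locally, the only feasible point with linearly dependent constraint gradients.
Let $c\geq1$ be the corank of the constraint Jacobian and $d\geq1$ the dimension of its kernel.
We show that isolated calmness forces $d$ to be even and $c\leq\rho(d/2)$, where $\rho$ is the
Radon--Hurwitz function, and that every such pair $(c,d)$ occurs. For all other pairs, even
H\"older exponents above $1/2$ are impossible, provided some multiplier is noncritical.
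For $2$-regular constraints, we prove that isolated calmness is equivalent to the absence of
critical multipliers. Beyond the threshold, critical multipliers then always exist,
and we bound the dimension of the set they form from below.
\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C30, 90C31, 55R50

\section{Introduction}\label{sec:intro}

This paper grew out of a feature of the recent work \cite{BM} by Benko and Mehlitz:
their criterion for the nonexistence of \emph{critical Lagrange multipliers} needs no
qualification condition. This is attractive because critical multipliers, which slow down
Newton-type methods, are mostly a concern where such a condition fails,
see \cite{Izm05,IS09,IS15}. It also raises the question of how far into the unqualified regime
the criterion can reach. For isolated singularities of equality constraints, the question has an
exact answer, and the answer depends on the power of two that divides a certain dimension.

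The model in \cite{BM} is the generalized nonlinear program
\begin{equation}\label{eq:CP}\tag{CP}
	\min_x\quad f_0(x)+g(F(x)),
\end{equation}
where $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are twice continuously differentiable and
$g$ is proper, lower semicontinuous, and convex. With $f(x,u):=f_0(x)+g(F(x)+u)$, its
multiplier-free perturbation mapping is
\[
	M(v,u):=\{x\,|\,v\in\partial_xf(x,u)\}.
\]
By \cite[Corollary~4.3]{BM}, isolated calmness of $M$ at $((0,0),\bar x)$ implies that no
multiplier for $\bar x$ is critical. The converse is shown there under a qualification condition
and an inner calmness* assumption. We mainly work with the classical case $g:=\delta_{\{0\}}$, i.e.,
\begin{equation}\label{eq:EP}\tag{EP}
	\min_x\quad f_0(x)\quad\text{s.t.}\quad F(x)=0,
\end{equation}
where the qualification condition is the linear independence constraint qualification (LICQ).
Our results are expressed in terms of
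\[
	c:=\dim\ker F'(\bar x)^\top,\qquad d:=\dim\ker F'(\bar x)=n-m+c.
\]
LICQ means $c=0$, while $M$ is trivially isolatedly calm if $d=0$.
The \emph{Radon--Hurwitz number} of a positive integer $p=2^{4a+b}p'$, where $p'$ is odd and
$0\leq b\leq3$, is $\rho(p):=8a+2^b$. We put $\rho(d/2):=0$ for odd $d$. Some values are
\[
\begin{array}{c|ccccccccccc}
	d&\text{odd}&2&4&6&8&12&16&32&64&128&256\\\hline
	\rho(d/2)&0&1&2&1&4&2&8&9&10&12&16
\end{array}
\]
and $\rho(d/2)\leq2\log_2d$ always holds.

Our contributions are listed below. They concern a feasible point $\bar x$ of \eqref{eq:EP}
which admits a multiplier, satisfies $c,d\geq1$, and is an \emph{isolated singularity},
i.e., LICQ holds at all other feasible points nearby.
\begin{itemize}
	\item If $M$ is isolatedly calm, then $d$ is even and $c\leq\rho(d/2)$. Each such pair
		$(c,d)$ is realized by a quadratic problem (Corollary~\ref{cor:threshold}).\\
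		Thus, at isolated singularities, the criterion from \cite{BM} does reach beyond LICQ,
		but only up to a logarithmic corank and only at points which are not local extrema.
		Nothing is assumed about $F''(\bar x)$, which may vanish.
	\item If $c>\rho(d/2)$ and some multiplier is noncritical, then there are
		$x_k\in M(v_k,u_k)$ with $\bar x\neq x_k\to\bar x$ and
		$\norm{(v_k,u_k)}=O(\norm{x_k-\bar x}^2)$ (Theorem~\ref{thm:main}).\\
		So replacing isolated calmness by a H\"older version with exponent above $1/2$
		does not enlarge the range of dimensions. The exponent $1/2$ is optimal.
	\item If $F$ is $2$-regular at $\bar x$, which is a generic condition on $F''(\bar x)$,
		then $M$ is isolatedly calm if and only if no multiplier is critical. If, moreover,
		$c>\rho(d/2)$, the critical multipliers form a nonempty set of codimension at most
		$\rho(d/2)+1$ in the multiplier set (Theorem~\ref{thm:critical}).\\
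		In this class, no criterion for excluding critical multipliers can cover more problems
		than the one from \cite{BM}. The existence statement extends to \eqref{eq:CP} under an
		analogous regularity condition if the proximal mapping of $g$ is differentiable at the
		reference point (Corollary~\ref{cor:GNLP}).
\end{itemize}
As a side remark, we give a counterexample to the conjecture from \cite[Remark~3.11]{BM}
that strict complementarity yields fuzzy inner calmness*, see Remark~\ref{rem:conjecture}.

Most of the literature deals with one multiplier at a time. Noncriticality is equivalent to an
error bound near that multiplier \cite[Proposition~1]{IS12}, and the attraction of Newton
iterates is studied in situations where critical multipliers exist \cite{IS09,IS15}.
Full stability excludes all critical multipliers for piecewise linear $g$, but it implies the
qualification condition, see \cite[Theorem~5.1]{MS18} and its proof. For \eqref{eq:EP}, the
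critical multipliers are the real zeros of a determinant, so they exist if this polynomial has
odd degree. We are not aware of earlier results which identify the dimensions in which critical
multipliers can be absent, or in which $M$ can be isolatedly calm without LICQ.

The closest mathematical precedent is the theorem of Adams, Lax, and Phillips \cite{ALP} on
linear spaces of invertible symmetric matrices. Our Proposition~\ref{prop:RH} is a nonlinear
version of it, in which the constraints need to be regular only along their zero set.
The idea of turning the symmetry $\theta\mapsto-\theta$ into a relation between bundles over a
projective space comes from \cite{ALP}; see \cite{Agr} for related index bundles of quadratic
mappings. Nonlinear constraints supply no eigenspaces, so we build families of discs instead and
use Adams' results on fiber homotopy types \cite{Ad62,Ad65}. Such invariants have been used
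before in bifurcation theory \cite{AY,Bar}, and our flow construction is in the spirit of the real
fibration theorem from \cite[Section~11]{Mil}.

We proceed as follows. Section~\ref{sec:prelim} collects notation and topological tools.
In Section~\ref{sec:calm}, we express isolated calmness as an error bound, prove the nonlinear
Radon--Hurwitz bound, and derive the main result together with examples showing its sharpness.
Section~\ref{sec:critical} addresses the existence of critical multipliers.
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We follow \cite{RW} for tangent cones $T_C$, regular and limiting normal cones $\widehat N_C$ and
$N_C$, and subdifferentials. Norms are Euclidean. The closed ball of radius $r$ around the origin
of $\R^k$ is $\B^k_r$, we put $\B^k:=\B^k_1$, and $\Sph^{k-1}$ is the boundary of $\B^k$.
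We write $A^\dagger$ for the pseudoinverse of a matrix $A$ and $P_K$ for the orthogonal projection
onto a subspace $K$. The \emph{compression} of a symmetric matrix $A$ to $K$ is $P_KA|_K$.
The mapping $M$ is \emph{isolatedly calm} at $((0,0),\bar x)\in\gph M$ if there are $\kappa>0$ and
a neighborhood $V$ of $\bar x$ such that $\norm{x-\bar x}\leq\kappa\norm{(v,u)}$ whenever
$x\in M(v,u)\cap V$.

\subsection{Intersection numbers}

Let $\Gamma$ be a continuous mapping from a ball, or a product of balls, of dimension $d$ into
$\R^d$. If $\Gamma$ has no zero on the boundary, $\deg\Gamma$ denotes its Brouwer degree with
respect to $0$, understood as $1$ for $d=0$. Writing $|\deg\Gamma|=1$ includes the claim that there
is no zero on the boundary. For continuous $A\colon\B^k\to\R^d$ and $B\colon\B^l\to\R^d$ with
$k+l=d$, the \emph{intersection number} $A\bullet B$ is the degree of $(s,t)\mapsto A(s)-B(t)$.
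It factorizes when the two discs are separated by a convex-concave function.

\begin{lemma}\label{lem:degree}
Write $z=(z_+,z_-)\in\R^p\times\R^q$ and $W:=\B^p_r\times\B^q_r$. Let $\ell$ be continuously
differentiable around $W$, and convex in $z_+$ and concave in $z_-$ on $W$, with partial gradients
$\nabla_\pm\ell$. Let $A\colon\B^k\to W$ and $B\colon\B^l\to W$ be continuous, where $k+l=p+q$,
and suppose that
\begin{equation}\label{eq:separation}
	\max(\norm s,\norm t)=1\quad\Longrightarrow\quad\ell(A(s))>\ell(B(t)).
\end{equation}
Then $|A\bullet B|=1$ holds if and only if $k=p$ and
$|\deg(\nabla_+\ell\circ A)|=|\deg(\nabla_-\ell\circ B)|=1$.
\end{lemma}
\begin{proof}
Put $\alpha:=\nabla_+\ell\circ A$ and $\beta:=\nabla_-\ell\circ B$, and consider the homotopy
\[
	(s,t)\mapsto(1-\tau)(A(s)-B(t))+\tau(\alpha(s),\beta(t)),\qquad\tau\in[0,1].
\]
At a zero, $a:=A(s)$ and $b:=B(t)$ satisfy $\nabla_+\ell(a)^\top(b_+-a_+)\geq0$ and
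$\nabla_-\ell(b)^\top(a_--b_-)\leq0$. Convexity and concavity give
$\ell(a)\leq\ell(b_+,a_-)\leq\ell(b)$. By \eqref{eq:separation}, no zero lies on the boundary,
so $A\bullet B=\deg(\alpha\times\beta)$.

If $k<p$, then $\alpha$ is a uniform limit of mappings without zeros, and this degree vanishes.
If $k>p$, then $l<q$ and the same argument applies to $\beta$. Let $k=p$. If the degree is nonzero,
both $\alpha$ and $\beta$ have zeros, so neither of them has a zero on the boundary of its own
domain. Both implications now follow from the product formula
$\deg(\alpha\times\beta)=\deg\alpha\,\deg\beta$.
\end{proof}

\subsection{Radon--Hurwitz numbers}

Let $\nu(k)$ be the number of integers in $\{1,\ldots,k\}$ which are congruent to $0$, $1$, $2$,
or $4$ modulo $8$. Since $\rho(2^j)$ is the $(j+1)$-th positive integer of this kind, we have
\begin{equation}\label{eq:divisibility}
	c\leq\rho(p)\quad\Longleftrightarrow\quad2^{\nu(c-1)}\text{ divides }p.
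\end{equation}
We use the following classical results.

\begin{theorem}\label{thm:classical}\leavevmode
\begin{enumerate}
	\item\label{it:HR} \textup{(Hurwitz and Radon, see \cite{Rad}.)} If $c\leq\rho(p)$, there is
		a linear mapping $R\colon\R^c\to\R^{p\times p}$ with $R(y)^\top R(y)=\norm y^2I_p$
		for all $y$.
	\item\label{it:ALP} \textup{(\cite{ALP}.)} The largest dimension of a linear space of real
		symmetric $d\times d$ matrices whose nonzero elements are all invertible is $\rho(d/2)+1$.
	\item\label{it:Adams} \textup{(\cite[Theorem~7.4]{Ad62} and \cite[Section~6]{Ad65}.)}
		Let $\widetilde J(\R\mathrm P^k)$ be the group, under direct sum, of real vector bundles
		over $\R\mathrm P^k$ modulo stable fiber homotopy equivalence of their sphere bundles.
		The class of the tautological line bundle $\gamma$ has order $2^{\nu(k)}$ in this group.
\end{enumerate}
\end{theorem}

Statement~\ref{it:Adams} enters only through the next lemma.

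\begin{lemma}\label{lem:equivariant}
Let $c,p\geq1$, and let $\Lambda\colon\Sph^{c-1}\times\B^p\times\B^p\to\R^{2p}$ be continuous.
Suppose that $\Lambda(-\theta,t,s)=-\Lambda(\theta,s,t)$ for all $(\theta,s,t)$ and
$|\deg\Lambda(\theta,\cdot,\cdot)|=1$ for all $\theta$. Then $c\leq\rho(p)$.
\end{lemma}
\begin{proof}
Identify the boundary of $\B^p\times\B^p$ radially with $\Sph^{2p-1}$. The self-mapping
\[
	(\theta,s,t)\mapsto\bigl(\theta,\Lambda(\theta,s,t)/\norm{\Lambda(\theta,s,t)}\bigr)
\]
of $\Sph^{c-1}\times\Sph^{2p-1}$ intertwines the involutions $(\theta,s,t)\mapsto(-\theta,t,s)$
and $(\theta,z)\mapsto(-\theta,-z)$. The swap $(s,t)\mapsto(t,s)$ has the eigenvalues $1$ and $-1$,
each with multiplicity $p$. Passing to quotients, we obtain a fiber-preserving mapping over
$\R\mathrm P^{c-1}$ from the sphere bundle of $\R^p\oplus p\gamma$ to that of $2p\gamma$.
It has degree $\pm1$ on each fiber, so it is a fiber homotopy equivalence by Dold's theorem
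\cite[Theorem~6.3]{Dold}. Hence $p[\gamma]=2p[\gamma]$, i.e., $p[\gamma]=0$ in
$\widetilde J(\R\mathrm P^{c-1})$. Theorem~\ref{thm:classical}\,\ref{it:Adams} and
\eqref{eq:divisibility} finish the proof.
\end{proof}

\section{Perturbing degenerate equality-constrained problems}\label{sec:calm}

\subsection{The model problem and a uniform error bound}

For \eqref{eq:EP}, we have $x\in M(v,u)$ if and only if $F(x)=-u$ and
$v-\nabla f_0(x)\in N_{F^{-1}(-u)}(x)$. Let $L(x,y):=f_0(x)+y^\top F(x)$. For a feasible point
$\bar x$, we put
\[
	\widehat Y(\bar x):=\{y\,|\,\nabla_xL(\bar x,y)=0\},\qquad
	K:=\ker F'(\bar x),\qquad E:=\ker F'(\bar x)^\top,
\]
and we identify $K$ and $E$ isometrically with $\R^d$ and $\R^c$. If nonempty, the multiplier set
$\widehat Y(\bar x)$ is a translate of $E$. Let $H(y)$ be the compression of
$\nabla^2_{xx}L(\bar x,y)$ to $K$. A multiplier $y$ is \emph{critical} if $H(y)$ is singular.

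\begin{assumption}\label{ass:isolated}
The point $\bar x$ is feasible for \eqref{eq:EP}, $\widehat Y(\bar x)$ is nonempty, and $c,d\geq1$.
Furthermore, $F'(x)$ has full row rank at each feasible point $x\neq\bar x$ close to $\bar x$.
\end{assumption}

Isolated calmness of $M$ is a primal error bound which is uniform in the dual variable.

\begin{lemma}\label{lem:EB}
Let $\bar x$ be feasible with $\widehat Y(\bar x)\neq\emptyset$. We have
$x\in M(\nabla_xL(x,y),-F(x))$ for all $x$ and $y$. Moreover, $M$ is isolatedly calm at
$((0,0),\bar x)$ if and only if there are $\kappa>0$ and an open neighborhood $V$ of $\bar x$ with
\begin{equation}\label{eq:EB}
	\forall x\in V,\,\forall y\in\R^m\colon\quad
	\norm{x-\bar x}\leq\kappa\norm{(\nabla_xL(x,y),F(x))}.
\end{equation}
\end{lemma}
\begin{proof}
Each vector $F'(x)^\top y$ is a regular normal to $F^{-1}(F(x))$ at $x$. This gives the first claim
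and the necessity of \eqref{eq:EB}. Conversely, let $w\in\widehat N_{F^{-1}(-u)}(x)$.
By \cite[Theorem~6.11]{RW}, some $C^1$ function $\psi$ with $\nabla\psi(x)=w$ attains its maximum
over $F^{-1}(-u)$ only at $x$. Maximizers $x_k$ of $\psi-\frac k2\norm{F(\cdot)+u}^2$ over a closed
ball around $x$ converge to $x$. For large $k$, they satisfy $\nabla\psi(x_k)=F'(x_k)^\top y_k$
with $y_k:=k(F(x_k)+u)$. Taking a further limit for limiting normals, we see that $\gph M$ lies in
the closure of the set of all points $((\nabla_xL(x,y),-F(x)),x)$. Estimate \eqref{eq:EB} passes
to this closure.
\end{proof}

\subsection{A nonlinear Radon--Hurwitz bound}

After eliminating the regular part of the constraints, we will arrive at the following situation.

\begin{assumption}\label{ass:reduced}
Let $c,d\geq1$ and $\delta>0$. The functions $\varphi$ and $G$, with values in $\R$ and $\R^c$,
are twice continuously differentiable around $\B^d_\delta$ and vanish at the origin.
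For each nonzero $z\in\B^d_\delta$,
\begin{subequations}
\begin{align}
	&G(z)=0\quad\Longrightarrow\quad G'(z)\text{ has full row rank},\label{eq:regular}\\
	&\forall\eta\in\R^c\colon\quad\norm{\nabla\varphi(z)+G'(z)^\top\eta}\geq\norm z^2.
	\label{eq:slope}
\end{align}
\end{subequations}
\end{assumption}

We first show that points close to the origin can be moved within a level set of $\varphi$ so that
$G$ changes by a fixed amount in any prescribed direction. This is not obvious, since $G'$ may be
rank deficient near the origin. The idea is to flow away from the origin while $G$ stays almost
constant, to change $G$ where \eqref{eq:regular} applies, and to flow back.

\begin{lemma}\label{lem:flow}
Let Assumption~\ref{ass:reduced} hold and fix $r\in(0,\delta]$. Then there are $\varepsilon>0$,
a neighborhood $U$ of the origin, and a continuous mapping
$h\colon\{z\in U\,|\,\varphi(z)\neq0\}\times\B^c\to\B^d_r$ such that
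\[
	h(z,0)=z,\qquad\varphi(h(z,w))=\varphi(z),\qquad
	\norm{G(h(z,w))-\varepsilon w}\leq\varepsilon/8.
\]
Moreover, if $\varphi$ takes positive (negative) values arbitrarily close to the origin,
then it takes a positive (negative) value on $G^{-1}(0)\cap\B^d_r$.
\end{lemma}
\begin{proof}
Put $\Omega:=\{z\,|\,0<\norm z<r\}$ and $T:=r^3/100$. The sets
\[
	C_\varepsilon:=\{z\in\B^d_{r/2}\,|\,|\varphi(z)|\geq T,\ \norm{G(z)}\leq\varepsilon\}
\]
are compact subsets of $\Omega$ which decrease to $C_0$ as $\varepsilon\downarrow0$.

\emph{Changing $G$.} Let $\Phi:=(\varphi,G)$. By \eqref{eq:regular} and \eqref{eq:slope}, $\Phi'$
has full row rank on $C_0$, hence on a compact neighborhood $O\subset\Omega\cap\B^d_{2r/3}$
of $C_0$. For $w\in\B^c$, the right-hand side of
\[
	\dot z=\Phi'(z)^\dagger(0,\varepsilon w)
\]
is continuously differentiable and bounded by a constant times $\varepsilon$ on $O$. For each
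sufficiently small $\varepsilon>0$, its time-one mapping $\Psi\colon C_\varepsilon\times\B^c\to O$
is therefore well defined and continuous, and
\[
	\Psi(z,0)=z,\qquad\Phi(\Psi(z,w))=\Phi(z)+(0,\varepsilon w).
\]
Fix such an $\varepsilon$.

\emph{Changing $\varphi$.} For $\hat z\in\Omega$, let $\pi$ be the projection of
$\nabla\varphi(\hat z)$ onto $\ker G'(\hat z)$. By \eqref{eq:slope}, $\norm\pi\geq\norm{\hat z}^2$.
Near $\hat z$, the vector field $X(z):=\pi/(\nabla\varphi(z)^\top\pi)$ is thus of class $C^1$
and satisfies
\begin{equation}\label{eq:field}
	\nabla\varphi(z)^\top X(z)=1,\qquad\norm{X(z)}\leq2\norm z^{-2},\qquad
	\norm{G'(z)X(z)}\leq\varepsilon/(32T).
\end{equation}
These conditions are convex in $X(z)$. A partition of unity yields a $C^1$ vector field $X$
satisfying \eqref{eq:field} on all of $\Omega$. Let $\Theta_t$ be its flow. During a time $t$ with
$|t|\leq T$, the value of $\varphi$ changes by exactly $t$, the value of $\norm z^3$ by at most $6T$,
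and the value of $G$ by at most $\varepsilon/32$.

\emph{Composition.} Let $U:=\{z\,|\,\norm z<r/4,\ \norm{G(z)}<\varepsilon/16\}$. For $z\in U$ with
$\varphi(z)\neq0$, put $\tau:=T\sgn\varphi(z)$ and
\[
	h(z,w):=\Theta_{-\tau}\bigl(\Psi(\Theta_\tau(z),w)\bigr).
\]
Along both trajectories of $X$, we have $|\varphi|\geq|\varphi(z)|>0$, so they stay away from the
origin. The first one stays in $\B^d_{r/2}$ as $\frac1{64}+\frac6{100}<\frac18$, and it ends in
$C_\varepsilon$. The second one stays away from the sphere of radius $r$ as
$\frac8{27}+\frac6{100}<1$. Hence $h$ is well defined and continuous. The first two properties are
clear, and the error in the third one is at most $\varepsilon/16+2\varepsilon/32$.

Finally, suppose that $\varphi$ takes positive values arbitrarily close to the origin. The first
trajectory shows that $C_\varepsilon$ contains a point with $\varphi\geq T$ for every small
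$\varepsilon>0$. By compactness, so does $C_0$. Negative values are treated in the same way.
\end{proof}

\begin{proposition}\label{prop:RH}
Let Assumption~\ref{ass:reduced} hold, let $\nabla\varphi(0)=0$, and let $\nabla^2\varphi(0)$ be
invertible with $p$ positive and $q$ negative eigenvalues. Then $p=q$ and $c\leq\rho(p)$.
Furthermore, $\varphi$ takes both signs on $G^{-1}(0)$ in each neighborhood of the origin.
\end{proposition}
\begin{proof}
After a rotation, $\nabla^2\varphi(0)$ is positive definite on the first and negative definite on
the second factor of $\R^d=\R^p\times\R^q$. Fix $e\in\Sph^{c-1}$. Choose $r,\lambda>0$ so small that
$W:=\B^p_r\times\B^q_r$ lies in $\B^d_\delta$, that
\[
	\ell:=\varphi+\lambda\,e^\top G
\]
is convex in $z_+$ and concave in $z_-$ on $W$, and that $\varphi(z_+,0)>0$ and $\varphi(0,z_-)<0$
for $0<\norm{z_\pm}\leq r$. Take $\varepsilon$, $U$, and $h$ from Lemma~\ref{lem:flow}. Then choose
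$\sigma\in(0,r]$ such that $\B^d_\sigma\subset U$, and such that
$|\varphi|\leq\lambda\varepsilon/8$ and $\norm G\leq\varepsilon/8$ on $\B^d_\sigma$.

\emph{Two families of discs.} For $\theta\in\Sph^{c-1}$, define $A_\theta\colon\B^p\to W$ by
\[
	A_\theta(s):=
	\begin{cases}
		(2\sigma s,0)&\text{if }\norm s\leq\frac12,\\
		h\bigl((\sigma s/\norm s,0),\,(2\norm s-1)\theta\bigr)&\text{if }\norm s\geq\frac12.
	\end{cases}
\]
Define $B_\theta\colon\B^q\to W$ in the same way, using $(0,2\sigma t)$ and
$(0,\sigma t/\norm t)$. Both are jointly continuous in $\theta$ and their argument.
Since $h$ preserves $\varphi$, we have $\varphi(A_\theta(s))>0$ for $s\neq0$ and
$\varphi(B_\theta(t))<0$ for $t\neq0$. Hence $(s,t)\mapsto A_\theta(s)-B_{\theta'}(t)$ vanishes only
at the origin, near which it is a linear isomorphism. This shows
\begin{equation}\label{eq:AB}
	|A_e\bullet B_{-e}|=|B_e\bullet A_{-e}|=1.
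\end{equation}

\emph{Separation.} On both discs $A_\theta$ and $B_\theta$, we have
$|\varphi|\leq\lambda\varepsilon/8$ and $\theta^\top G\geq-\varepsilon/8$. On their boundaries,
we even have $\theta^\top G\geq7\varepsilon/8$. For any choice of $C,C'\in\{A,B\}$, it follows that
\begin{equation}\label{eq:gap}
	\max(\norm s,\norm t)=1\quad\Longrightarrow\quad
	\theta^\top G(C_\theta(s))-\theta^\top G(C'_{-\theta}(t))\geq3\varepsilon/4.
\end{equation}
For $\theta:=e$ and such $(s,t)$, we obtain
$\ell(C_e(s))-\ell(C'_{-e}(t))\geq\lambda\varepsilon/2$. Thus each pair $(C_e,C'_{-e})$ satisfies
\eqref{eq:separation}.

\emph{Intersecting the first family with itself.} Apply Lemma~\ref{lem:degree} to the two pairs in
\eqref{eq:AB}. The pair $(B_e,A_{-e})$ gives $q=p$ and $|\deg(\nabla_-\ell\circ A_{-e})|=1$.
The pair $(A_e,B_{-e})$ gives $|\deg(\nabla_+\ell\circ A_e)|=1$. As $2p=d$, the lemma also applies
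to $(A_e,A_{-e})$ and yields $|A_e\bullet A_{-e}|=1$.

Note that $p=d/2\geq1$, so $c\leq\rho(p)$ is trivial for $c=1$. For $c\geq2$, consider
\[
	\Lambda(\theta,s,t):=A_\theta(s)-A_{-\theta}(t).
\]
By \eqref{eq:gap}, $\Lambda(\theta,\cdot,\cdot)$ has no zero on the boundary of $\B^p\times\B^p$.
Since $\Sph^{c-1}$ is connected, its degree is $\pm1$ for every $\theta$. Clearly,
$\Lambda(-\theta,t,s)=-\Lambda(\theta,s,t)$, and Lemma~\ref{lem:equivariant} gives $c\leq\rho(p)$.
The last assertion follows from $p=q\geq1$ and the final statement of Lemma~\ref{lem:flow}.
\end{proof}

\subsection{The threshold for isolated calmness}

We now return to \eqref{eq:EP} and state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:isolated} hold, and let $\bar y\in\widehat Y(\bar x)$ be noncritical.
Then at least one of the following statements is true.
\begin{enumerate}
	\item\label{it:exceptional} The number $d$ is even, $c\leq\rho(d/2)$, the operator $H(\bar y)$
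		has exactly $d/2$ negative eigenvalues, and $\bar x$ is neither a local minimizer nor a
		local maximizer of $f_0$ on the feasible set.
	\item\label{it:half} There are $\kappa>0$ and sequences $(v_k,u_k)\to(0,0)$ and $x_k\to\bar x$
		with $x_k\in M(v_k,u_k)\setminus\{\bar x\}$ and
		$\norm{x_k-\bar x}\geq\kappa\norm{(v_k,u_k)}^{1/2}$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The mapping $P_{E^\perp}F$ is a submersion into $E^\perp=\rge F'(\bar x)$ at $\bar x$. Near $\bar x$,
its zero set has a $C^2$ parametrization $\xi(z)=\bar x+z+\omega(z)$, where $z\in K$,
$\omega(z)\in K^\perp$, $\omega(0)=0$, and $\omega'(0)=0$. In particular,
$\norm{\xi(z)-\bar x}\geq\norm z$, all singular values of $\xi'(z)$ are at least $1$, and
\begin{equation}\label{eq:tangent}
	\rge\xi'(z)=\ker P_{E^\perp}F'(\xi(z)),\qquad
	(\rge\xi'(z))^\perp=F'(\xi(z))^\top E^\perp.
\end{equation}
Define
\[
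	\varphi(z):=L(\xi(z),\bar y)-f_0(\bar x),\qquad G(z):=F(\xi(z))\in E.
\]
Both functions and their first derivatives vanish at $0$, and $\nabla^2\varphi(0)=H(\bar y)$ is
invertible. By \eqref{eq:tangent}, $\rge G'(z)=E\cap\rge F'(\xi(z))$.
Hence Assumption~\ref{ass:isolated} gives \eqref{eq:regular} for all small $z\neq0$.

If \eqref{eq:slope} holds for all small $z\neq0$ as well, Proposition~\ref{prop:RH} yields
\ref{it:exceptional}, because $\varphi(z)=f_0(\xi(z))-f_0(\bar x)$ whenever $G(z)=0$.

Otherwise, there are $0\neq z_k\to0$ and $\eta_k\in E$ such that, with $x_k:=\xi(z_k)$,
\[
	\norm{\xi'(z_k)^\top\nabla_xL(x_k,\bar y+\eta_k)}
	=\norm{\nabla\varphi(z_k)+G'(z_k)^\top\eta_k}<\norm{z_k}^2.
\]
By \eqref{eq:tangent}, we find $\zeta_k\in E^\perp$ such that
$v_k:=\nabla_xL(x_k,\bar y+\eta_k+\zeta_k)$ is the projection of $\nabla_xL(x_k,\bar y+\eta_k)$ onto
$\rge\xi'(z_k)$. Then $\norm{v_k}\leq\norm{\xi'(z_k)^\top v_k}<\norm{z_k}^2$. Moreover,
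$u_k:=-G(z_k)=O(\norm{z_k}^2)$, and $x_k\in M(v_k,u_k)$ holds by Lemma~\ref{lem:EB}.
As $\norm{x_k-\bar x}\geq\norm{z_k}>0$, statement~\ref{it:half} follows.
\end{proof}

Every pair of dimensions permitted by statement~\ref{it:exceptional} occurs.

\begin{example}\label{ex:HR}
Let $1\leq c\leq\rho(p)$, and take $R$ from Theorem~\ref{thm:classical}\,\ref{it:HR}.
For $x=(a,b)\in\R^p\times\R^p$, define $f_0$ and $F\colon\R^{2p}\to\R^c$ by
\[
	f_0(x):=\tfrac12(\norm a^2-\norm b^2),\qquad y^\top F(x):=a^\top R(y)b.
\]
At $\bar x:=0$, the corank is $c$, we have $d=2p$, and $\widehat Y(\bar x)=\R^c$. Furthermore,
\[
	\norm{F'(x)^\top y}=\norm y\norm x,\qquad
	\norm{\nabla_xL(x,y)}^2=(1+\norm y^2)\norm x^2.
\]
Thus Assumption~\ref{ass:isolated} and \eqref{eq:EB} hold.

The same is true if $F$ is replaced by $\norm x^2F(x)$, whose second derivative vanishes at
$\bar x$. Indeed, the rank of the Jacobian at nonzero feasible points does not change. For $x\neq0$,
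the vector $X:=(a,-b)-f_0(x)\norm x^{-2}x$ lies in the kernel of the new Jacobian. It satisfies
$\norm X\leq\frac32\norm x$ and $\nabla f_0(x)^\top X\geq\frac12\norm x^2$, which gives
\eqref{eq:EB} with $\kappa:=3$.
\end{example}

\begin{corollary}\label{cor:threshold}
Let $c,d\geq1$ and $n-d=m-c\geq0$. There is a problem \eqref{eq:EP} with these dimensions which
satisfies Assumption~\ref{ass:isolated} and whose mapping $M$ is isolatedly calm at $((0,0),\bar x)$
if and only if $d$ is even and $c\leq\rho(d/2)$. In each such problem,
Theorem~\ref{thm:main}\,\ref{it:exceptional} holds for all multipliers.
\end{corollary}
\begin{proof}
Isolated calmness makes all multipliers noncritical by \cite[Corollary~4.3]{BM}, and it excludes
Theorem~\ref{thm:main}\,\ref{it:half}. For the converse, append variables $x'\in\R^{n-d}$ and the
constraints $x'=0$ to Example~\ref{ex:HR}.
\end{proof}

\begin{remark}
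The threshold can also be read in terms of $k:=n-m\geq0$. By \eqref{eq:divisibility}, a corank
$c\geq1$ is possible if and only if $2^{\nu(c-1)+1}$ divides $k+c$. If $16$ does not divide $k$,
the largest power of two dividing $k$ is such a corank. For $k\in\{0,16,\ldots,224\}$, there is none.
Indeed, for $c\leq8$, the number $2^{\nu(c-1)+1}$ divides $16$ and exceeds $c$. For $c>8$, we would
need $c=16i$ with $256^i$ dividing $k+16i$. For these $k$, isolated calmness forces LICQ at each
point which admits a multiplier and around which all other feasible points satisfy LICQ.
For $k=240$, the corank $16$ is possible.
\end{remark}

The following examples mark the limits of Theorem~\ref{thm:main}. In each of them, $\bar x:=0$.

\begin{example}\label{ex:limits}\leavevmode
\begin{enumerate}
	\item \emph{The singularity has to be isolated.} For $x=(a,b)\in\R\times\R^q$ with $q\geq2$, let
		$f_0(x):=\frac12(a^2-\norm b^2)$ and $F(x):=ab$. Then
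		$(a,-b)^\top\nabla_xL(x,y)=\norm x^2$, so \eqref{eq:EB} holds although $c=d-1>\rho(d/2)$.
		Here $F'$ has full row rank on an open dense set, but not at the feasible points with $a=0$.
	\item \emph{The exponent $1/2$ is optimal for all $c$ and $d$.} For $f_0(x):=\norm x^2$ on $\R^d$
		and $F(x):=(\norm x^2,0,\ldots,0)\in\R^c$, the hypotheses hold with $\bar y:=0$, and each
		$x\in M(v,u)$ satisfies $\norm x\leq\norm u^{1/2}$.
	\item \emph{The gradient structure matters.} The approach of \cite{BM} also covers variational
		systems, in which $\nabla f_0$ is replaced by an arbitrary $C^1$ vector field.
		On $\mathbb C^2=\R^4$, take the field $x\mapsto\mathrm ix$ and
		$F_j(x):=\frac12x^*\sigma_jx$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.
		Then $F'(x)$ has full row rank for $x\neq0$, and
		$\norm{\mathrm ix+F'(x)^\top y}^2=(1+\norm y^2)\norm x^2$. The analogue of \eqref{eq:EB}
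		holds with $d=4$ and $c=3>\rho(2)$.
\end{enumerate}
\end{example}

\section{Existence of critical multipliers}\label{sec:critical}

Without LICQ, a failure of isolated calmness need not be caused by a critical multiplier.

\begin{example}\label{ex:cubic}
For $f_0(x):=\frac12\norm x^2$ and $F(x):=x_1^3+x_2^3$ on $\R^2$, Assumption~\ref{ass:isolated} holds
at $\bar x:=0$, and $H(y)=I_2$ for all $y$. Nevertheless, $(s,0)\in M(0,-s^3)$ for $s\neq0$, with the
unbounded multipliers $-1/(3s)$.
\end{example}

We will see that this cannot happen for generic second derivatives of the constraints.
For $\eta\in E$, let $S(\eta)$ be the compression of $\nabla^2(\eta^\top F)(\bar x)$ to $K$, so that
$H(\bar y+\eta)=H(\bar y)+S(\eta)$.

\begin{definition}
Let $S$ be a linear mapping from $\R^c$ to the symmetric $d\times d$ matrices, and define
$Q\colon\R^d\to\R^c$ by $\eta^\top Q(z):=z^\top S(\eta)z$. We call $S$ \emph{regular} if
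\[
	z\neq0,\ Q(z)=0,\ S(\eta)z=0\quad\Longrightarrow\quad\eta=0.
\]
The mapping $F$ is \emph{$2$-regular} at $\bar x$ if the associated $S$ is regular.
\end{definition}

This notion goes back to Avakov \cite{Ava}. It says that $0$ is a regular value of $Q$ on
$\R^d\setminus\{0\}$, so it holds for an open dense set of mappings $S$ by the transversality theorem
and compactness of the sphere.

It also implies that the singularity is isolated. Otherwise, there are feasible points
$x_k\to\bar x$ with $t_k:=\norm{x_k-\bar x}>0$ and unit vectors $y_k$ with $F'(x_k)^\top y_k=0$.
Along a subsequence, $(x_k-\bar x)/t_k\to z\in K$ and $y_k\to\eta\in E$. A Taylor expansion of $P_EF$
gives $Q(z)=0$. Dividing $P_K(F'(x_k)-F'(\bar x))^\top y_k=0$ by $t_k$ gives $S(\eta)z=0$,
a contradiction.

Theorem~\ref{thm:classical}\,\ref{it:ALP} concerns linear spaces of matrices, whereas the operators
$H(y)$ form an affine space. Example~\ref{ex:limits}\,(a) shows that affine spaces of invertible
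matrices can be much larger. The next lemma closes this gap under regularity. Its proof uses a
reduction familiar from variational bifurcation theory, see e.g.\ \cite{Rab}.

\begin{lemma}\label{lem:pencil}
Let $c,d\geq1$, let $S$ be regular, let $H$ be a symmetric $d\times d$ matrix, and consider the
algebraic set $\mathcal C:=\{\eta\in\R^c\,|\,\det(H+S(\eta))=0\}$.
\begin{enumerate}
	\item\label{it:empty} If $\mathcal C$ is empty, then $tH+S(\eta)$ is invertible for all
		$(t,\eta)\neq(0,0)$.
	\item\label{it:dimension} If $c>\rho(d/2)$, then $\mathcal C$ is nonempty and
		$\dim\mathcal C\geq c-\rho(d/2)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z:=\{(t,\eta)\,|\,\det(tH+S(\eta))=0\}$. We claim that each $(0,\eta_0)\in Z$ with
$\eta_0\neq0$ is a limit of points of $Z$ with $t\neq0$.

Put $V:=\ker S(\eta_0)\neq\{0\}$. By regularity, $Q$ has no zero in $V\setminus\{0\}$.
For both signs, consider
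\[
	\psi_t^\pm(z):=\tfrac12z^\top(tH+S(\eta_0))z\pm\tfrac14\norm{Q(z)}^2,\qquad
	\nabla\psi_t^\pm(z)=\bigl(tH+S(\eta_0\pm Q(z))\bigr)z.
\]
The matrix $S(\eta_0)$ is invertible on $V^\perp$. For small $t$ and small $a\in V$, the implicit
function theorem provides a smooth solution $b^\pm(t,a)\in V^\perp$ of
$P_{V^\perp}\nabla\psi^\pm_t(a+b)=0$, with $b^\pm(t,0)=0$ and $b^\pm(0,a)=O(\norm a^3)$.
Each stationary point $a$ of $\chi^\pm_t(a):=\psi^\pm_t(a+b^\pm(t,a))$ yields the stationary point
$a+b^\pm(t,a)$ of $\psi_t^\pm$. Furthermore,
\[
	\chi_0^\pm(a)=\pm\tfrac14\norm{Q(a)}^2+O(\norm a^6).
\]
Fix a small $r>0$. For all sufficiently small $t\neq0$, we then have $\chi_t^+>0>\chi_t^-$ on the
sphere $\norm a=r$. Both functions vanish at $0$ together with their gradients. They share the same
Hessian there, namely the Schur complement of the $V^\perp$-block in $tH+S(\eta_0)$.

If this Hessian is zero, then $(t,\eta_0)\in Z$. Otherwise, $\chi_t^+$ takes a negative value or
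$\chi_t^-$ takes a positive value in the ball $\norm a\leq r$. That function has an interior extremum
at some $a\neq0$. The corresponding $z\neq0$ is of size $O(r)$, and $(t,\eta_0\pm Q(z))\in Z$ holds
for the respective sign. Letting $r$ and $t$ tend to zero proves the claim. Consequently,
\begin{equation}\label{eq:closure}
	Z\setminus\{0\}\subset\operatorname{cl}\{t(1,\eta)\,|\,t\neq0,\ \eta\in\mathcal C\},
\end{equation}
which gives \ref{it:empty}.

For \ref{it:dimension}, put $k:=\rho(d/2)+2\leq c+1$. By Theorem~\ref{thm:classical}\,\ref{it:ALP},
each $k$-dimensional subspace of $\R^{c+1}$ contains a nonzero point of $Z$. Hence $\mathcal C$ is
nonempty by \eqref{eq:closure}. A generic $k$-dimensional subspace meets an algebraic cone of
dimension at most $c+1-k$ only at the origin, so $\dim Z\geq c+2-k$. Taking the closure does not
change the dimension of a semialgebraic set. Thus \eqref{eq:closure} gives
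$\dim\mathcal C\geq\dim Z-1\geq c+1-k$.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $\bar x$ be feasible for \eqref{eq:EP} with $c,d\geq1$, let $\bar y\in\widehat Y(\bar x)$, and
let $F$ be $2$-regular at $\bar x$. Then the following statements are equivalent.
\begin{enumerate}
	\item\label{it:IC} The mapping $M$ is isolatedly calm at $((0,0),\bar x)$.
	\item\label{it:NC} No multiplier in $\widehat Y(\bar x)$ is critical.
	\item\label{it:FJ} The operator $tH(\bar y)+S(\eta)$ is invertible for each nonzero
		$(t,\eta)\in\R\times E$.
\end{enumerate}
They fail if $\bar x$ is a local minimizer, and they fail if $c>\rho(d/2)$. In the latter case, the
set of critical multipliers has codimension at most $\rho(d/2)+1$ in $\widehat Y(\bar x)$.
\end{theorem}
\begin{proof}
By \cite[Corollary~4.3]{BM}, \ref{it:IC} implies \ref{it:NC}.
By Lemma~\ref{lem:pencil}\,\ref{it:empty}, \ref{it:NC} implies \ref{it:FJ}.
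Suppose that \ref{it:IC} fails. Lemma~\ref{lem:EB} provides $x_k\to\bar x$ with
$t_k:=\norm{x_k-\bar x}>0$ and vectors $\Delta_k\in\R^m$ such that $F(x_k)=o(t_k)$ and
\begin{equation}\label{eq:residual}
	\nabla_xL(x_k,\bar y)+F'(x_k)^\top\Delta_k=o(t_k).
\end{equation}
Put $\mu_k:=1+\norm{\Delta_k}$. Along a subsequence, $(x_k-\bar x)/t_k$ converges to a unit vector
$z\in K$, and $(1,\Delta_k)/\mu_k\to(t,\eta)\neq(0,0)$. Dividing \eqref{eq:residual} by $\mu_k$ shows
$\eta\in E$. Now apply $P_K$ to \eqref{eq:residual}, use $P_KF'(\bar x)^\top=0$, and divide by
$t_k\mu_k$. In the limit, $(tH(\bar y)+S(\eta))z=0$, so \ref{it:FJ} fails.

The remaining assertions follow from Corollary~\ref{cor:threshold} and
Lemma~\ref{lem:pencil}\,\ref{it:dimension}.
\end{proof}

The quadratic problem from Example~\ref{ex:HR} is $2$-regular. Among $2$-regular problems with a
multiplier, critical multipliers are therefore unavoidable precisely when $c>\rho(d/2)$.
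The codimension bound is attained for each $d$ as well. To see this, let $c:=\rho(d/2)+1$ and
$f_0:=0$, and let $F$ be a homogeneous quadratic mapping whose Hessians form a basis of a space as in
Theorem~\ref{thm:classical}\,\ref{it:ALP}. Then $0$ is the only critical multiplier.

Lemma~\ref{lem:pencil} also applies to the general model \eqref{eq:CP}. There, a multiplier is a
vector $y\in\partial g(F(\bar x))$ with $\nabla_xL(\bar x,y)=0$. By \cite[Definition~4.1]{BM}, it is
critical if there are $z\neq0$ and $\zeta$ with
\[
	\nabla^2_{xx}L(\bar x,y)z+F'(\bar x)^\top\zeta=0,\qquad
	(F'(\bar x)z,\zeta)\in T_{\gph\partial g}(F(\bar x),y).
\]

\begin{corollary}\label{cor:GNLP}
Let $\bar y$ be a multiplier of \eqref{eq:CP} for $\bar x$, and let the proximal mapping of $g$ be
differentiable at $F(\bar x)+\bar y$ with Jacobian $J$. Put
\[
	K:=\{z\,|\,F'(\bar x)z\in\rge J\},\qquad
	E:=\ker F'(\bar x)^\top\cap(\dom g-F(\bar x))^\perp,
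\]
and define $d:=\dim K$, $c:=\dim E$, and $S$ by means of these spaces. If $d\geq1$, $c>\rho(d/2)$,
and $S$ is regular, then the critical multipliers in $\bar y+E$ form a nonempty algebraic set of
dimension at least $c-\rho(d/2)-1$. In particular, $M$ is not isolatedly calm at $((0,0),\bar x)$.
\end{corollary}
\begin{proof}
The proximal mapping is a gradient, so $J$ is symmetric. Minty's parametrization gives
\begin{align*}
	T_{\gph\partial g}(F(\bar x),\bar y)
	&=\{(Jw,w-Jw)\,|\,w\in\R^m\}\\
	&=\{(w,\zeta)\,|\,w\in\rge J,\ \zeta\in(J^\dagger-I_m)w+\ker J\}.
\end{align*}
For $\eta\in E$, the set $\gph\partial g$ is invariant under translation by $(0,\eta)$. Hence
$\bar y+\eta$ is a multiplier with the same tangent cone. Let $H$ be the compression of
$\nabla^2_{xx}L(\bar x,\bar y)+F'(\bar x)^\top(J^\dagger-I_m)F'(\bar x)$ to $K$.
Since $F'(\bar x)^\top\ker J=K^\perp$, the multiplier $\bar y+\eta$ is critical if and only if
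$H+S(\eta)$ is singular. Now apply Lemma~\ref{lem:pencil}\,\ref{it:dimension} and
\cite[Corollary~4.3]{BM}.
\end{proof}

The differentiability assumption holds at strictly complementary multipliers of nonlinear,
second-order cone, and semidefinite programs. In these cases, $K$ is the critical subspace and $c$ is
the corank of the equality constraints.

\begin{remark}\label{rem:conjecture}
It is conjectured in \cite[Remark~3.11]{BM} that strict complementarity, i.e., the existence of a
multiplier in the relative interior of $\partial g(F(\bar x))$, yields fuzzy inner calmness* of the
multiplier mapping. Under the qualification condition, \cite[Corollary~4.3]{BM} would then make the
absence of critical multipliers sufficient for isolated calmness. Example~\ref{ex:cubic} is strictly
complementary but unqualified. For general convex $g$, the conjecture fails in the qualified case, too.

Consider the polynomial
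\[
	\psi(y):=y_1^4+y_1^2y_2^4+y_1y_2^6+y_2^8\geq y_1^4+\tfrac34y_2^8.
\]
It is convex, since its second partial derivatives satisfy $\psi_{11}=12y_1^2+2y_2^4$,
$\psi_{22}\geq37y_2^6$, and $\psi_{12}^2=y_2^6(8y_1+6y_2^2)^2\leq24y_2^6\psi_{11}$.
Let $g$ be its conjugate, $f_0:=0$, $F(x):=(x,0)$ for $x\in\R$, and $\bar x:=0$.
As $g$ is finite, the qualification condition holds. As $\partial g(0)=\{0\}$, so does strict
complementarity. The only multiplier is noncritical, because
$T_{\gph\partial g}(0,0)=\{0\}\times\R^2$. However, $\nabla\psi(0,s)=(s^6,8s^7)$ gives
$s^6\in M(0,(0,8s^7))$ for all $s$, so $M$ is not isolatedly calm.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

At an isolated singularity of equality constraints which admits a multiplier and has $d\geq1$,
isolated calmness of $M$ is possible exactly for $c\leq\rho(d/2)$. For $2$-regular constraints, the
same threshold decides whether critical multipliers can be absent at all. Beyond it, and at all local
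minimizers in this class, a convergence theory for Newton-type methods cannot assume that all
multipliers are noncritical. It has to work near individual multipliers, as in \cite{IS12}.

Two questions remain open. Theorem~\ref{thm:main} is proved for equality constraints only, since
Lemma~\ref{lem:flow} needs both ascent and descent along the level sets of the constraints. We do not
know which restriction takes its place for inequality or conic constraints outside the setting of
Corollary~\ref{cor:GNLP}. We also do not know whether the codimension bound from
Theorem~\ref{thm:critical} is attained for all $c>\rho(d/2)+1$.

\end{document}
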